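# Uniform Exponential Strong Converse for State Dependent Channels With Finite Input and Arbitrary State Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider memoryless channels with $q$ input letters, no input cost, and an i.i.d. state known noncausally to the sender. The state and output alphabets are arbitrary. Put $\Lambda=\log q+2k_0$, where $k_0$ is an absolute constant. We prove that if the rate exceeds the capacity by $\tau\le\Lambda^2/4$, a code of length $n$ is decoded correctly with probability at most $\exp\{-2n\tau^2/\Lambda^2\}$. No number below $\log q$ can replace $\Lambda$. We also prove, uniformly over channels with $q$ inputs, that an auxiliary random variable with $N$ values comes within $O(1/\log^2N)$ of the capacity, and that the capacity is Hölder continuous in the channel with exponent $2/3$. An explicit channel shows that both orders are exact.

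## I. Introduction

The capacity of a channel whose state is known in advance to the sender was found by Gel'fand and Pinsker [1]. We refer to this model as the GPC. For finite alphabets, Tyagi and Narayan [2] proved the strong converse, and Oohama [3] showed that the probability of correct decoding decays exponentially above the capacity. Second order achievability bounds were given in [4], [5], [6].

The explicit exponent in [3] is at most $\tau^2/(4\rho)$, where $\tau$ is the excess rate and $\rho$ is a variance. This $\rho$ can grow without bound with the number of states, even for binary input and output. Without a state, the variance of the information density is bounded in terms of the input alphabet alone [7]. This suggests a question: can a sender with few input letters exploit a rich state to make the exponent arbitrarily small?

The argument for channels without state does not settle this. The information density of the GPC is a difference of two terms. Neither is controlled by the input alphabet, and the difference can have a long lower tail.

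We show that the answer is no. With $q$ inputs and no cost constraint, the exponent is at least $2\tau^2/(\log q+O(1))^2$ at all rates between the capacity and $\log q$, whatever the state and output alphabets are. Near the capacity, and up to the additive constant, the worst case is therefore an erasure channel without state.

The proof also gives a cardinality bound of a new kind. The usual bounds on the auxiliary random variable grow with the number of states, and the approximation bound of Moulin and Wang [8] involves the output alphabet. Spivak and Permuter [9] recently showed that two values suffice when the output is binary. For fixed $q$ and arbitrary outputs, we show that the worst-case loss with $N$ values has exact order $1/\log^2N$.

It follows that changing the channel by $\epsilon$ in total variation changes the capacity by $O(\epsilon^{2/3})$, and we show that this order is attained. For channels without state, continuity bounds involving only the input size were obtained by Shirokov [10].

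We combine two methods. The first is the change of measure argument of Tyagi and Watanabe [11], [12], which reduces the problem to a single-letter moment generating function. The second, which is the new step, rebuilds an auxiliary random variable so that the lower tail of its information density is cut off at small cost. The rebuilt variable cannot exceed the capacity, and this bounds the original tail.

The construction samples a Poisson process, as in the work of Li and El Gamal [13] and Li and Anantharam [5]. It also uses an extra real coordinate that turns likelihood ratios into translations. This device is borrowed from Maharam's extension [14] and from embezzling and flattening in quantum information theory [15], [16].

## II. Coding Problem for State Dependent Channels

Let $\mathcal X$ be a finite set, and put $q:=|\mathcal X|\ge2$ and $\ell:=\log q$. Logarithms are natural. Let $\mathcal S$ and $\mathcal Y$ be standard Borel spaces. The states are i.i.d. with law $p_S$, and the channel $W(\cdot|x,s)$ is memoryless. We call the channel *finite* if $\mathcal S$ and $\mathcal Y$ are finite.

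The message $K_n$ is uniform on $\mathcal K_n$ and independent of $S^n$. The encoder maps $(K_n,S^n)$ to $X^n$, and the decoder maps $Y^n$ to $\mathcal K_n$. For a fixed decoder some deterministic encoder is optimal, so we consider only these.

Let ${\rm P}_{\rm c}^{(n)}$ be the average probability of correct decoding. Let $C(n,\varepsilon)$ be the largest rate $\frac1n\log|\mathcal K_n|$ of a code with ${\rm P}_{\rm c}^{(n)}\ge1-\varepsilon$. Define
$$
C_N:=\sup_{p_{UX|S}:\ |\mathcal U|\le N}\{I(U;Y)-I(U;S)\},\qquad C:=\sup_NC_N,
$$
where the joint law is $p_S\,p_{UX|S}\,W$.

**Theorem 1 (Gel'fand and Pinsker [1]).** The capacity of a finite channel is $C$. The supremum defining $C$ is attained with $X$ a function of $(U,S)$.

**Theorem 2 (Oohama [3]).** For a finite channel there is a constant $\rho=\rho(p_S,W)<\infty$ such that, for $0<\tau\le\rho/4$, every code of rate greater than $C+\tau$ satisfies
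$$
{\rm P}_{\rm c}^{(n)}\le4\exp\{-n(\rho/4)\,g^2(\tau/\rho)\}.
$$
Here $g$ is the inverse of $a\mapsto a+7a^2/4$ on $a\ge0$.

The constant $\rho$ defined in [3] is at least the variance of $\log[p_{U|Y}(U|Y)/p_{U|S}(U|S)]$ for every admissible $U$. Take a noiseless binary channel with an irrelevant uniform state. Let $X$ be constant, and let $U$ be $S$ erased with probability $1/2$. This gives $\rho\ge\frac14\log^2|\mathcal S|$, so Theorem 2 is not uniform in the state alphabet.

Bounds that are uniform extend to general alphabets by quantization. Given finite measurable partitions of $\mathcal S$ and $\mathcal Y$, let the sender see only the cell of $S$ and the receiver only the cell of $Y$. We call the resulting finite channel a *reduction*.

**Property 1.**

a) Each of $C_N$ and $C$ is the supremum of the corresponding quantity over all reductions.

b) For fixed $n$ and $|\mathcal K_n|$, the same holds for the supremum of ${\rm P}_{\rm c}^{(n)}$ over codes.

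Appendix A contains the proof.

## III. Main Results

Throughout, $c$ denotes a positive absolute constant and $c_q$ a constant depending only on $q$. Their values may change from line to line. We write $z_\pm:=\max\{\pm z,0\}$.

For a finite channel, a *test system* consists of a finite set $\mathcal U$ and stochastic matrices $a(u|s)$, $\varphi(x|u,s)$, $b(u|y)$. It defines the joint law $p_S\,a\,\varphi\,W$ and the random variable
$$
\omega:=\log\frac{b(U|Y)}{a(U|S)},
$$
which we require to be finite almost surely. Set
$$
\Omega(\theta):=\sup\log{\rm E}[e^{\theta\omega}],
$$
where the supremum is over all test systems. The choice $b=p_{U|Y}$ gives the variable $\tilde\omega$ of [3], so $\Omega(\theta)$ dominates the function $\tilde\Omega^{(\theta)}(p_S,W)$ defined there.

**Property 2.** Every test system satisfies the following.

a) ${\rm E}[\omega]\le I(U;Y)-I(U;S)$, with equality if $b=p_{U|Y}$.

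b) ${\rm E}[e^\omega]\le q$. Hence $\Pr\{\omega>\ell+t\}\le e^{-t}$ and $0\le C\le\ell$.

Part a) is the nonnegativity of divergence. For part b), bound $\varphi$ by $1$ and sum $b(u|y)$ over $u$. Then apply Markov's and Jensen's inequalities.

We can now answer the question of Section I.

**Theorem 3.** There is an absolute constant $k_0\ge8$ such that the following holds with $\Lambda:=\log q+2k_0$. For every GPC with $q$ inputs, every $n$, every $\tau\ge0$, and every code of rate at least $C+\tau$,
$$
{\rm P}_{\rm c}^{(n)}\le
\begin{cases}
\exp\{-2n\tau^2/\Lambda^2\},&\tau\le\Lambda^2/4,\\
\exp\{-n(\tau-\Lambda^2/8)\},&\tau>\Lambda^2/4.
\end{cases}\tag{1}
$$
The statement is false if $\Lambda$ is replaced by a positive number smaller than $\log q$.

We have not tried to make $k_0$ small. A consequence is that the block length needed to approach the capacity is bounded independently of the state and output alphabets.

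**Corollary 1.** For every GPC with $q$ inputs, every $n$, and every $\varepsilon\in(0,1)$,
$$
-\frac{\Lambda}{\sqrt{2n\varepsilon}}-\frac1n\log\frac4\varepsilon
\le C(n,\varepsilon)-C\le
\Lambda\sqrt{\frac1{2n}\log\frac1{1-\varepsilon}}+\frac1n\log\frac1{1-\varepsilon}.
$$

The second result concerns the size of the auxiliary alphabet.

**Theorem 4.** As $N\to\infty$ with $q$ fixed, uniformly over all GPCs with $q$ inputs,
$$
C-C_N\le\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{\Lambda^2}{\log^2N}.
$$

**Corollary 2.** Let two GPCs with $q$ inputs have the same alphabets and the same $p_S$. Suppose that $W(\cdot|x,s)$ and $W'(\cdot|x,s)$ are within $\epsilon$ in total variation for all $(x,s)$. Then the two capacities differ by at most $c_q\epsilon^{2/3}$.

To see that these orders are exact, consider the following *shift channel*. The state $S$ is uniform on $[0,1)$, the input alphabet is $\{0,\dots,q-1\}$, and
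$$
Y=\begin{cases}S&\text{with probability }1/2,\\ (X+S)/q&\text{with probability }1/2.\end{cases}
$$
Thus the sender tries to prepend one digit to a random $q$-ary string, and succeeds half of the time.

**Theorem 5.** For every $q\ge2$, the shift channel has the following properties.

a) $C=\frac12\log q$, and as $N\to\infty$,
$$
C-C_N=\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{\log^2q}{\log^2N}.
$$

b) If each output is erased independently with probability $\epsilon\le1/2$, the capacity decreases by at least $\frac17(\epsilon\log q)^{2/3}$ and at most $c_q\epsilon^{2/3}$.

Part a) shows that the constant in Theorem 4 is also optimal, up to replacing $\Lambda$ by $\log q$. By Property 1, this remains true if only finite channels are admitted. For comparison with part b), a channel without state loses exactly $\epsilon C$ under such erasures.

## IV. Proofs of the Main Results

Up to and including Proposition 2, the channel is finite. We begin with the reduction to one letter.

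**Lemma 1.** For $\theta\in(0,1]$, every code of rate at least $R$ satisfies
$$
{\rm P}_{\rm c}^{(n)}\le\exp\{-n[\theta R-\Omega(\theta)]\}.
$$

This is a routine application of the method of [11], [12], and is proved in Appendix B.

The work lies in bounding $\Omega(\theta)$. Property 2 controls the upper tail of $\omega$, and the next proposition will control the lower tail.

**Proposition 1.** Let $w$ and $v$ be probability densities on $\mathbb R$, both bounded by $1$, with $v>0$ and with $w=0$ outside $[0,L]$. Put
$$
\kappa(z):=\int w(t)\log\frac{w(t)}{v(t+z)}\,dt\ \ge0.
$$
Then for every test system, every $h\ge1$, and every $N$,
$$
C_N\ge{\rm E}\big[\max\{\omega-\kappa(\omega),\,-L-2h\}\big]-3e^{-h}-r_N,\tag{2}
$$
where
$$
r_N:=\frac{qe^{L+h}}N+(h+\log N)\sqrt{\frac{e^{L+h}}N}.
$$
In particular, (2) holds with $C$ in place of $C_N$ and with $r_N$ omitted.

*Proof:* Put $\eta:=e^{-h}$. On $\mathcal U\times\mathbb R$, let $\nu$ be the product of counting measure and $e^{t-h}dt$. Define
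$$
\begin{aligned}
A_s(u,t)&:=a(u|s)\,e^{h-t}\,w(\log a(u|s)-t),\\
B_y(u,t)&:=b(u|y)\,e^{h-t}\,v(\log b(u|y)-t),
\end{aligned}
$$
with value $0$ where $a$ or $b$, respectively, vanishes. Both are probability densities with respect to $\nu$.

Given $S$, draw $(U,T)$ from $A_S\,d\nu$, and then draw $(X,Y)$ from $\varphi W$. Then $(S,U,X,Y)$ has its original law, and $\xi:=\log a(U|S)-T$ is independent of it with density $w$. We have
$$
A:=A_S(U,T)=e^{\xi+h}w(\xi),\qquad B:=B_Y(U,T)=e^{\xi+\omega+h}v(\xi+\omega).
$$
Using Property 2 b) for the second bound, we obtain
$$
A\le e^{L+h},\qquad{\rm E}[B]\le qe^{L+h},\qquad{\rm E}[1/A]\le\eta,\tag{3}
$$
$$
{\rm E}[\log(B/A)\,|\,\omega]=\omega-\kappa(\omega).\tag{4}
$$

We next construct a random test system with $N$ letters. Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes with intensity $\nu$, and write $\mathbb E$ for the expectation over them. Set
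$$
\alpha_j(s):=\sum_{(u,t)\in\Pi_j}A_s(u,t),\qquad\beta_j(y):=\sum_{(u,t)\in\Pi_j}B_y(u,t).
$$
Let $\bar\alpha(s)$ and $\bar\beta(y)$ be their averages over $j$. All these variables have mean $1$, and
$$
{\rm Var}[\bar\alpha(s)]=\frac1N\int A_s^2\,d\nu\le\frac{e^{L+h}}N.\tag{5}
$$

In state $s$, choose an index $j$ and a point $(u,t)\in\Pi_j$ with probability $A_s(u,t)/(N\bar\alpha(s))$, and draw the input from $\varphi(\cdot|u,s)$. The new auxiliary letter is $j$ alone. Its conditional law $a'$, and the matrix $b'$ that we pair with it, are
$$
a'(j|s)=\frac{\alpha_j(s)}{N\bar\alpha(s)},\qquad
b'(j|y):=\frac1N\Big[\eta+(1-\eta)\frac{\beta_j(y)}{\bar\beta(y)}\Big].
$$
If $\bar\alpha(s)=0$, choose the letter and the input uniformly. If $\bar\beta(y)=0$, let $b'(\cdot|y)$ be uniform.

For fixed $\Pi_1,\dots,\Pi_N$, let $\Phi(s)$ be the conditional mean of $\log(b'/a')$ given $S=s$. By Property 2 a),
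$$
C_N\ge\sum_sp_S(s)\Phi(s).
$$
Since $\eta/N\le b'\le1$ and $a'(\cdot|s)$ has entropy at most $\log N$, we have $|\Phi(s)|\le h+\log N$. Hence (5) gives
$$
\mathbb E[\Phi(s)]\ge\mathbb E[\bar\alpha(s)\Phi(s)]-(h+\log N)\sqrt{e^{L+h}/N}.\tag{6}
$$

To evaluate the right side we use the Mecke formula [17, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\nu$ and an integrable function $F$, it states that
$$
\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb E[F(z,\Pi\cup\{z\})]\,\nu(dz).
$$
We obtain
$$
\begin{aligned}
&\mathbb E[\bar\alpha(s)\Phi(s)]\\
&\overset{\rm(a)}\ge\mathbb E\sum_{(u,t)\in\Pi_1}A_s(u,t)\sum_{x,y}\varphi(x|u,s)W(y|x,s)\log\frac{Nb'(1|y)}{\alpha_1(s)}\\
&\overset{\rm(b)}\ge{\rm E}\Big[\mathbb E\Big\{\log\Big(\eta+\frac{(1-\eta)B}{\bar\beta(Y)+B/N}\Big)-\log(\alpha_1(s)+A)\Big\}\,\Big|\,S=s\Big]\\
&\overset{\rm(c)}\ge{\rm E}\Big[\log\Big(\eta+\frac{(1-\eta)B}{1+B/N}\Big)-\log(1+A)\,\Big|\,S=s\Big]\\
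&\ge{\rm E}\Big[\log\frac{\eta+(1-\eta)B}{A}-\frac BN-\frac1A\,\Big|\,S=s\Big].
\end{aligned}\tag{7}
$$
Step (a) uses symmetry in $j$ and $\mathbb E[\bar\alpha\log\bar\alpha]\ge0$. Step (b) is the Mecke formula, after which we drop $\beta_1(Y)\ge0$ from the numerator. Step (c) is Jensen's inequality, since $x\mapsto\log(\eta+d/x)$ is convex for $d\ge0$.

Finally, $\log(1-\eta)\ge-2\eta$ and $A\le e^{L+h}$ give
$$
\log\frac{\eta+(1-\eta)B}A\ge\max\{\log(B/A),\,-L-2h\}-2\eta.
$$
By (4), the conditional mean of this maximum given $\omega$ is at least $\max\{\omega-\kappa(\omega),-L-2h\}$. Averaging (6) and (7) over $s$ and using (3) proves (2). ∎

We need a pair of densities for which small translations are cheap. Let $w_0(t):=2\sin^2(\pi t)$ on $[0,1]$ and $w_0:=0$ elsewhere. For $\gamma>0$ put
$$
v_\gamma(t):=\frac1{1+\gamma}\Big[w_0(t)+\frac{\gamma}{2(1+|t|)^2}\Big].
$$
Both are probability densities bounded by $2$.

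**Lemma 2.** For all real $\zeta$, with $\bar\zeta:=\min\{|\zeta|,1\}$,
$$
\int w_0(t)\log\frac{w_0(t)}{v_\gamma(t+\zeta)}\,dt\le\log(1+\gamma)+2\pi^2\bar\zeta^2+c\,\bar\zeta^{5/2}\log\Big(2+\frac{\zeta^2}\gamma\Big).
$$

The computation is in Appendix C.

For a test system, define
$$
\delta:=C-{\rm E}[\omega]\ge0,\qquad m(t):={\rm E}[(\omega_--t)_+],\qquad\Delta:=\min\{\omega_+,|\omega_+-\ell|\}.
$$
For $\theta>0$ and $z\ge0$, define
$$
\phi_\theta(z):=z-\frac{1-e^{-\theta z}}\theta=\int_0^\infty(z-t)_+\,\theta e^{-\theta t}dt.
$$
The next lemma says that a long lower tail must be paid for by the deficit $\delta$. It is important that the coefficient of $\delta$ is exactly $1$.

**Lemma 3.** Every test system satisfies the following.

a) ${\rm E}[\omega_-]\le\delta+5+\frac12{\rm E}[\Delta]$.

b) For $t\ge6$,
$$
m(t)\le\delta+c\log\Big(1+\frac{\ell^2}{t^2}\Big)+c\,{\rm E}\Big[\min\Big\{\frac{\omega^2}{t^2},1\Big\}\log\Big(2+\frac{\omega^2}{\ell^2}\Big)\mathbf 1\{\omega\ge-t\}\Big].
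$$

c) For $\theta>0$, ${\rm E}[\phi_\theta(\omega_-)]\le\delta+c\,\theta\ell$.

*Proof:* a) In Proposition 1 take $L=h=1$, let $w$ be uniform on $[0,1]$, and let
$$
v(t)=\tfrac18\big(e^{-|t|/2}+e^{-|t-\ell|/2}\big).
$$
Then $\kappa(z)\le3+\frac12\min\{|z|,|z-\ell|\}$. Hence the maximum in (2) is at least $\omega_+-3-\Delta/2$, and $C\ge{\rm E}[\omega_+]-5-\frac12{\rm E}[\Delta]$. This is the claim.

b) Take $L=h=t/3$ and $\gamma=\ell^2/L^2$, with $w(x)=w_0(x/L)/L$ and $v(x)=v_\gamma(x/L)/L$. Note that
$$
\max\{z-\kappa(z),-t\}\ge z+(z_--t)_+-\kappa(z)\mathbf 1\{z\ge-t\}.
$$
Proposition 1 therefore gives
$$
m(t)\le\delta+{\rm E}[\kappa(\omega)\mathbf 1\{\omega\ge-t\}]+3e^{-t/3}.
$$
Apply Lemma 2 with $\zeta=\omega/L$. The last term is at most $c\log(1+\ell^2/t^2)$, because $\ell\ge\log2$.

c) Property 2 b) gives ${\rm E}[\Delta]\le\ell+1$. So part a) yields $m(t)\le\delta+c\ell$, which we use for $t<6$. For $t\ge6$ we use part b). Integrate these bounds against $2\theta e^{-2\theta t}dt$, noting that
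$$
\int_0^\infty\log(1+\ell^2/t^2)\,dt=\pi\ell,\qquad\int_0^\infty\min\{z^2/t^2,1\}\,dt=2|z|.
$$
Since $e^{-2\theta t}\le e^{-2\theta\omega_-}$ when $\omega\ge-t$, the result is
$$
{\rm E}[\phi_{2\theta}(\omega_-)]\le\delta+c\theta\ell+c\theta\,{\rm E}\big[|\omega|\log(2+\omega^2/\ell^2)\,e^{-2\theta\omega_-}\big].
$$

By Property 2 b), the event $\omega\ge0$ contributes at most $c\theta\ell$ to the last term. For the event $\omega<0$, observe that $cz\log(2+z^2/\ell^2)-z^2/2$ is bounded above on $z\ge0$ by an absolute constant. Thus
$$
{\rm E}[\phi_{2\theta}(\omega_-)]\le\delta+c\theta\ell+\frac\theta2{\rm E}\big[\omega_-^2e^{-2\theta\omega_-}\big].
$$
The claim now follows from
$$
\phi_{2\theta}(z)-\phi_\theta(z)=\frac{(1-e^{-\theta z})^2}{2\theta}\ge\frac\theta2z^2e^{-2\theta z}.\qquad∎
$$

We now show that $\omega$ obeys the same exponential bound as a variable with mean $C$ confined to an interval of length $\Lambda$.

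**Proposition 2.** If the absolute constant $k_0\ge8$ is large enough, then for all $\theta\in(0,1]$,
$$
\Omega(\theta)\le\theta C+\theta^2\Lambda^2/8.
$$

*Proof:* If $\theta\ge8/\Lambda$, Property 2 b) and Jensen's inequality give $\Omega(\theta)\le\theta\ell\le\theta^2\Lambda^2/8$. So let $\theta<8/\Lambda$. Then $\theta\le1/2$ and $\theta\ell\le8$. No constant $c$ below depends on $k_0$.

Let $\chi$ be the affine function that agrees with $e^{\theta z}$ at $z=-k_0$ and $z=\ell+k_0$, and let $\sigma$ be its slope. The number $\chi(C)$ is the moment generating function of a variable with mean $C$ supported on these two points. By Hoeffding's lemma,
$$
\log\chi(C)\le\theta C+\theta^2\Lambda^2/8.
$$
It therefore suffices to prove ${\rm E}[e^{\theta\omega}]\le\chi(C)$ for every test system.

Put $\psi(z):=\chi(z)-e^{\theta z}$ and $\sigma_0:=2\psi(\ell/2)/\Lambda$. With $x:=\theta\Lambda/2$,
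$$
\sigma=\theta e^{\theta\ell/2}\frac{\sinh x}x,\qquad\sigma_0=\theta e^{\theta\ell/2}\frac{\cosh x-1}x.
$$
We have $\sinh x-xe^{-x}\le2(\cosh x-1)$. Indeed, the right side minus the left side vanishes at $0$ and has derivative $\sinh x-xe^{-x}\ge0$. Since $\theta\ell/2\le x$, it follows that
$$
0\le\sigma-\theta\le2\sigma_0,\qquad\theta^2\ell\le\theta^2\Lambda\le4\sigma_0.\tag{8}
$$

The function $\psi$ is concave and vanishes at $-k_0$ and $\ell+k_0$. Hence
$$
\psi(z)\ge\sigma_0(k_0+\min\{z,\ell-z\})\qquad(0\le z\le\ell).
$$
For $z>\ell$, the bound $\sigma\ge\theta$ gives
$$
\psi(z)\ge\sigma_0k_0-\int_\ell^z\theta^2te^{\theta t}dt.
$$
By Property 2 b), the mean of this integral at $z=\max\{\omega,\ell\}$ is at most
$$
e^8\theta^2\int_0^\infty(\ell+t)e^{-t/2}dt\le c\theta^2\ell.
$$
The same property gives ${\rm E}[\Delta\mathbf 1\{\omega>\ell\}]\le1$. Together with (8), these bounds yield
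$$
{\rm E}[\psi(\omega_+)]\ge\sigma_0(k_0+{\rm E}[\Delta]-c).\tag{9}
$$

For every real $z$ we have the identity
$$
\psi(z)=\psi(z_+)-(\sigma-\theta)z_--\theta\phi_\theta(z_-).
$$
Therefore
$$
\begin{aligned}
\chi(C)-{\rm E}[e^{\theta\omega}]&=\sigma\delta+{\rm E}[\psi(\omega)]\\
&\overset{\rm(a)}\ge{\rm E}[\psi(\omega_+)]-(\sigma-\theta)\big(5+\tfrac12{\rm E}[\Delta]\big)-c\theta^2\ell\\
&\overset{\rm(b)}\ge\sigma_0(k_0-c).
\end{aligned}
$$
Step (a) uses Lemma 3 a) and c), and the terms in $\delta$ cancel. Step (b) uses (8) and (9), and the terms in ${\rm E}[\Delta]$ cancel. Choosing $k_0\ge c$ finishes the proof. ∎

Call a test system *optimal* if it attains $C$ as in Theorem 1 and has $b=p_{U|Y}$. Letting $\theta\to0$ in Proposition 2 shows that an optimal test system satisfies
$$
{\rm E}[\omega]=C,\qquad{\rm Var}[\omega]\le\Lambda^2/4.\tag{10}
$$
In particular, the variance in Scarlett's second order bound [4] never exceeds $\Lambda^2/4$.

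*Proof of Theorem 3:* For a finite channel, Lemma 1 and Proposition 2 give
$$
{\rm P}_{\rm c}^{(n)}\le\exp\{-n[\theta\tau-\theta^2\Lambda^2/8]\}.
$$
Taking $\theta=\min\{4\tau/\Lambda^2,1\}$ gives (1). For a general channel, every reduction has capacity at most $C$, so (1) follows from Property 1 b).

For the last assertion, take the $q$-ary erasure channel with erasure probability $1/2$ and no state. Its capacity is $\ell/2$. By Dueck and Körner [18], the optimal exponent at a rate $R$ above the capacity is
$$
\min_{P,V}\{D(V\|W|P)+(R-I(P,V))_+\}.
$$
For $R=\ell/2+\tau$, let $P$ be uniform and let $V$ have erasure probability $1/2-\tau/\ell$. This shows that the exponent is at most $2\tau^2/\ell^2+O(\tau^4)$ as $\tau\to0$. ∎

*Proof of Corollary 1:* The upper bound is obtained by solving (1) for $\tau$ under ${\rm P}_{\rm c}^{(n)}\ge1-\varepsilon$.

By Property 1, it is enough to prove the lower bound for finite channels. Let $\omega_1,\dots,\omega_n$ be independent copies of $\omega$ for an optimal test system. By [5, Theorem 2], there is a code with $M$ messages whose error probability is at most ${\rm E}[\min\{1,Me^{-\sum_t\omega_t}\}]$.

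Put $d:=\Lambda\sqrt{n/(2\varepsilon)}$. By (10) and Chebyshev's inequality, $\Pr\{\sum_t\omega_t<nC-d\}\le\varepsilon/2$. Hence error probability $\varepsilon$ is achievable with
$$
M=\max\{1,\lfloor\tfrac\varepsilon2e^{nC-d}\rfloor\}\ge\tfrac\varepsilon4e^{nC-d}.\qquad∎
$$

*Proof of Theorem 4:* By Property 1 a), we may assume that the channel is finite. Take an optimal test system, so that $\delta=0$.

Lemma 3 b), (10) and Property 2 b) give $m(t)\le c_qt^{-2}\log t$ for $t\ge6$. Hence
$$
\Pr\{\omega_->2t\}\le m(t)/t\le c_qt^{-3}\log t,
$$
and so ${\rm E}[|\omega-C|^{11/4}]\le c_q$.

Apply Proposition 1 with
$$
h=\sqrt{\log N},\qquad L=\log N-2h,\qquad\gamma=L^{-3},
$$
and with $w(x)=w_0(x/L)/L$ and $v(x)=v_\gamma((x-C)/L)/L$. Since $e^{L+h}/N=e^{-h}$, we have $3e^{-h}+r_N=o(L^{-2})$. Lemma 2 with $\zeta=(\omega-C)/L$ now gives
$$
C-C_N\le{\rm E}[\kappa(\omega)]+o(L^{-2})\le\frac{2\pi^2{\rm Var}[\omega]}{L^2}+\frac{c_q\log L}{L^{5/2}}+o(L^{-2}).
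$$
The remainders depend only on $q$ and $N$, and (10) completes the proof. ∎

*Proof of Corollary 2:* Suppose that two laws of $(U,Y)$ with $|\mathcal U|\le N$ are within $\epsilon\le1/2$ in total variation. They are then mixtures with a common component of weight $1-\epsilon$. Conditioning on the component shows that their conditional entropies satisfy
$$
|H(U|Y)-H'(U|Y)|\le\epsilon\log N+h_2(\epsilon),\tag{11}
$$
where $h_2$ is the binary entropy function.

Since $I(U;Y)-I(U;S)=H(U|S)-H(U|Y)$, the two values of $C_N$ differ by at most the right side of (11). For small $\epsilon$, take $N=\lceil\exp(\epsilon^{-1/3})\rceil$ and apply Theorem 4. For the remaining $\epsilon$, use $0\le C\le\ell$. ∎

It remains to analyze the shift channel. For probability densities $f$ and $g$, let
$$
{\rm JS}(f,g):=\tfrac12D\big(f\,\big\|\,\tfrac{f+g}2\big)+\tfrac12D\big(g\,\big\|\,\tfrac{f+g}2\big).
$$

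**Lemma 4.** Consider the shift channel and any $p_{UX|S}$ with $|\mathcal U|\le N$. There is a random variable $T\ge0$ with a density $f$ such that
$$
I(U;Y)-I(U;S)\le\frac\ell2-{\rm JS}\big(f,f(\cdot-\ell)\big),
$$
$$
f(t)\le Ne^{-t},\qquad{\rm E}[T]\le2I(U;S)+2\ell.
$$

The proof, by rearrangement, is in Appendix D.

*Proof of Theorem 5:* We first bound $C_N$ from above. Write $\Gamma$ for the divergence in Lemma 4. It is the mutual information between a fair bit and an observation equal to $T$ or $T+\ell$ according to that bit. Using $(1\pm r)/2$ as a trial posterior gives, for every function $r$ with $\sup|r|<1$,
$$
\Gamma\ge\tfrac12{\rm E}[\log(1+r(T+\ell))]+\tfrac12{\rm E}[\log(1-r(T))].
$$

Fix $0<k<\pi$. Let $r_0$ be a smooth, compactly supported function equal to $2k\tan(k(x-\frac12))$ on $[0,1]$. On that interval, $2r_0'-r_0^2=4k^2$. Put $M:=\log N+\sqrt{\log N}$ and $r(t):=\frac{\ell}{2M}r_0(t/M)$. Taylor's formula gives, uniformly in $f$,
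$$
\Gamma\ge\frac{\ell^2}{8M^2}{\rm E}\big[(2r_0'-r_0^2)(T/M)\big]-O(M^{-3}).
$$
Lemma 4 implies $\Pr\{T>M\}\le e^{-\sqrt{\log N}}$. Letting $N\to\infty$ and then $k\to\pi$, we obtain
$$
C_N\le\frac\ell2-\Big(\frac{\pi^2}2-o(1)\Big)\frac{\ell^2}{\log^2N}.\tag{12}
$$

We next construct a matching auxiliary variable. Put
$$
m:=\lfloor\log_qN\rfloor,\qquad j_0:=\lceil\sqrt m\rceil,\qquad d:=m-j_0.
$$
Let $U=(U_1,\dots,U_m)$ be uniform on $\mathcal X^m$. Let $J$ be independent of $U$ with law
$$
\mu(j_0+i):=\tfrac2d\sin^2(\pi i/d),\qquad1\le i\le d-1.
$$
Let the $q$-ary expansion of $S$ begin with $U_JU_{J-1}\cdots U_1$ and continue with fresh uniform digits. Put $X:=U_{J+1}$.

Then $S$ is uniform, as required. The output $Y$ has the same description with $J$ replaced by $J':=J+Z$, where $Z$ is an independent fair bit. Hence
$$
I(U;Y)\ge I(U,J';Y)-H(J')=\ell\,{\rm E}[J]+\ell/2-H(J').\tag{13}
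$$

Let $E_j$ be the event that $S$ begins with $U_j\cdots U_1$. For $i\ne j$, the events $E_i$ and $E_j$ are independent under $p_U\times p_S$. To see this, regard their $i+j$ digit equalities as edges of a graph. A cycle would alternate between the two kinds of edges, and each two steps would shift the digit position by the same nonzero amount. So the graph is a forest, and $E_i\cap E_j$ has probability $q^{-i-j}$.

Given $J=i$, the pair $(U,S)$ has the product law conditioned on $E_i$. Jensen's inequality therefore gives
$$
\begin{aligned}
I(U;S)&={\rm E}\Big[\log\sum_j\mu(j)q^j\mathbf 1_{E_j}\Big]\le{\rm E}\big[\log(\mu(J)q^J+1)\big]\\
&\le\ell\,{\rm E}[J]-H(J)+q^{-j_0}.
\end{aligned}\tag{14}
$$

Comparison of second derivatives shows that, for $|x|\le1$,
$$
\tfrac12[(1+x)\log(1+x)+(1-x)\log(1-x)]\le1-\sqrt{1-x^2}.
$$
Applying this term by term yields
$$
H(J')-H(J)={\rm JS}(\mu,\mu(\cdot-1))\le1-\sum_j\sqrt{\mu(j)\mu(j-1)}=1-\cos\frac\pi d.
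$$
With (13) and (14), we get $C_N\ge\ell/2-\pi^2/(2d^2)-q^{-j_0}$. This matches (12) and proves part a).

In part b), the upper bound is Corollary 2. For the lower bound, fix $p_{UX|S}$ and put $M:=4I(U;S)+5\ell$. By Lemma 4 and Markov's inequality, $\Pr\{T\le M-\ell\}\ge1/2$.

Testing with $\min\{t/M,1\}$ shows that the laws of $T$ and $T+\ell$ are at least $\ell/(2M)$ apart in total variation. Pinsker's inequality then gives $\Gamma\ge\ell^2/(8M^2)$. With erasures, the objective becomes
$$
\begin{aligned}
(1-\epsilon)I(U;Y)-I(U;S)&\le(1-\epsilon)(\ell/2-\Gamma)-\epsilon I(U;S)\\
&\le\frac\ell2-\frac{\epsilon M}{10}-\frac{\ell^2}{16M^2}\\
&\le\frac\ell2-\frac{(\epsilon\ell)^{2/3}}7.
\end{aligned}
$$
The last step is the inequality of arithmetic and geometric means. ∎

## V. Conclusions

For the GPC with a finite input alphabet and no cost constraint, the exponent above the capacity has a lower bound that involves only the excess rate and the number of inputs. Its quadratic coefficient is optimal up to an absolute constant added to $\log q$.

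A rich state does affect other quantities. In the worst case, already for binary input, coming within $\delta$ of the capacity requires $\exp\{\Theta(\delta^{-1/2})\}$ auxiliary letters, and erasing a fraction $\epsilon$ of the outputs costs $\Theta(\epsilon^{2/3})$. We have not determined the smallest admissible $\Lambda$ for a given $q$.

## Appendix

### A. Proof of Property 1

a) A conditional law $p_{UX|S}$ for a reduction is also one for the original channel. It has the same $I(U;S)$ there, and $I(U;Y)$ is at least as large.

Conversely, any $s\mapsto p_{UX|S}(\cdot|s)$ with $|\mathcal U|\le N$ can be approximated uniformly by a map with finitely many values. By the elementary bound (11), applied to $(U,S)$ and to $(U,Y)$, the objective changes arbitrarily little. Finally, $I(U;Y)$ is the supremum of its values over finite partitions of $\mathcal Y$. This proves the claim for $C_N$, and hence for $C$.

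b) A code for a reduction is a code for the original channel. Conversely, put $Q:=q^{-1}\sum_x\int W(\cdot|x,s)\,p_S(ds)$. For every encoder and every message, the law of $Y^n$ is bounded by $q^nQ^n$.

Sets in a product $\sigma$-field can be approximated in measure by finite unions of rectangles. So we can change the decoder on a set of arbitrarily small $Q^n$-measure so that it depends only on the cells of a finite partition of $\mathcal Y$. The finitely many maps $s^n\mapsto x^n(k,s^n)$ are treated in the same way with respect to $p_S^n$. These changes alter ${\rm P}_{\rm c}^{(n)}$ arbitrarily little. ∎

### B. Proof of Lemma 1

Assume ${\rm P}_{\rm c}^{(n)}>0$. Condition the law of $(K_n,S^n,X^n,Y^n)$ on correct decoding, and compute all entropies under the conditioned law. Its divergence from the original law is $-\log{\rm P}_{\rm c}^{(n)}$.

Put $U_t:=(K_n,Y^{t-1},S_{t+1}^n)$, and let $T$ be an independent uniform time index. Let $\tilde p$ be the law of
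$$
(U,S,X,Y):=((U_T,T),S_T,X_T,Y_T).
$$
Set $\Delta_S:=nH(S)-H(S^n)\ge0$ and $p:=p_S\,\tilde p_{UX|S}\,W$.

Since $X_t$ is a function of $(K_n,S^n)$, we have $H(Y_t|K_n,S^n,Y^{t-1})\le H(Y_t|U_t,S_t,X_t)$. The chain rule for divergence then gives
$$
-\log{\rm P}_{\rm c}^{(n)}\ge\big[\log|\mathcal K_n|-H(K_n|S^n)\big]+\Delta_S+nD(\tilde p\|p).\tag{15}
$$
Moreover,
$$
\begin{aligned}
H(K_n|S^n)&\overset{\rm(a)}=H(Y^n)-H(S^n)+H(S^n|K_n)-H(Y^n|K_n)\\
&\overset{\rm(b)}=H(Y^n)-H(S^n)+\sum_t[H(S_t|U_t)-H(Y_t|U_t)]\\
&\le n[I(U;Y)-I(U;S)]+\Delta_S.
\end{aligned}
$$
Step (a) holds because $H(K_n|Y^n)=0$. Step (b) is Csiszár's sum identity, obtained by telescoping $H(Y^t,S_{t+1}^n|K_n)$.

The bracket in (15) is nonnegative, so the inequality remains true when the bracket is multiplied by $\theta\le1$. With $a=\tilde p_{U|S}$, $\varphi=\tilde p_{X|US}$ and $b=\tilde p_{U|Y}$, we get
$$
-\frac1n\log{\rm P}_{\rm c}^{(n)}\ge\theta R-\theta\,{\rm E}_{\tilde p}[\omega]+D(\tilde p\|p)\ge\theta R-\log{\rm E}_p[e^{\theta\omega}].
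$$
The last step is the variational formula for divergence. If $b$ has zeros, approximate it by positive matrices. Since ${\rm E}_p[e^{\theta\omega}]$ is continuous in $b$, its logarithm is at most $\Omega(\theta)$. ∎

### C. Proof of Lemma 2

Put $r(t):=(1+\gamma)v_\gamma(t+\zeta)$. We must bound $\int w_0\log(w_0/r)$ by the last two terms in the lemma. The case $\zeta=0$ is immediate.

On $[0,1]$ we have $r\ge\gamma/(2(2+|\zeta|)^2)$. If $|\zeta|\ge1/10$, this gives $w_0/r\le c\zeta^2/\gamma$, which suffices.

Let $0<|\zeta|<1/10$. The function $f:=\sqrt{w_0}$ is $5$-Lipschitz on $\mathbb R$, and $\int(f')^2=\pi^2$. Put $F:=\{t:f(t)\ge10|\zeta|\}$.

The set $[0,1]\setminus F$ has length at most $c|\zeta|$. On it, $w_0\le100\zeta^2$ and $w_0/r\le c\zeta^2/\gamma$. It therefore contributes at most $c|\zeta|^3\log(2+\zeta^2/\gamma)$.

On $F$, the number $x:=f(t+\zeta)/f(t)-1$ satisfies $|x|\le5|\zeta|/f(t)\le1/2$. Hence
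$$
\log\frac{w_0(t)}{r(t)}\le-2\log(1+x)\le1-(1+x)^2+2x^2+2|x|^3.
$$
So $F$ contributes at most
$$
\int_F[w_0(t)-w_0(t+\zeta)]\,dt+2\int[f(t+\zeta)-f(t)]^2dt+250|\zeta|^3\int_F\frac{dt}{f(t)}.
$$
The first term is at most $\int_{\mathbb R\setminus F}w_0(t+\zeta)\,dt$. This integrand is at most $225\zeta^2$ and is nonzero on a set of length at most $c|\zeta|$, so the term is at most $c|\zeta|^3$. The second term is at most $2\pi^2\zeta^2$ by the Cauchy–Schwarz inequality. The third is at most $c|\zeta|^3\log(1/|\zeta|)\le c|\zeta|^{5/2}$. ∎

### D. Proof of Lemma 4

Write $X$ as a function of $(U,S)$ and an independent random seed. Conditioning on the seed does not decrease $I(U;Y)$ and does not change $I(U;S)$. Fixing a suitable value of the seed, we may assume $X=x(U,S)$.

Let $a_u$ be the density of $S$ given $U=u$, and let $b_u$ be the density of $(X+S)/q$ given $U=u$. Let $a_u^*$ and $b_u^*$ be their decreasing rearrangements, extended by $0$ beyond $1$.

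The map $s\mapsto(x(u,s)+s)/q$ is injective and divides Lebesgue measure by $q$. Hence, with $\Psi(z):=z\log z$,
$$
b_u^*(y)=q\,a_u^*(qy),\qquad\int\Psi(b_u)=\int\Psi(a_u)+\ell.
$$

The integral of $a_u+b_u$ over any set of measure $z$ is at most $\int_0^z(a_u^*+b_u^*)$. Thus $a_u^*+b_u^*$ majorizes $a_u+b_u$, and convexity of $\Psi$ gives
$$
\int\Psi\Big(\frac{a_u+b_u}2\Big)\le\int\Psi\Big(\frac{a_u^*+b_u^*}2\Big)=\int\Psi(a_u)+\frac\ell2-{\rm JS}(a_u^*,b_u^*).
$$
The left side is the divergence of $p_{Y|U=u}$ from the uniform law, so its average over $u$ is at least $I(U;Y)$. The average of $\int\Psi(a_u)$ is $I(U;S)$.

The substitution $y=e^{-t}$ turns $a_u^*$ into the density $f_u(t):=e^{-t}a_u^*(e^{-t})$ on $t\ge0$, and turns $b_u^*$ into $f_u(t-\ell)$. Put $f:=\sum_up_U(u)f_u$. Since ${\rm JS}$ is invariant under this substitution and jointly convex, the first claim follows.

The bound $p_U(u)a_u\le1$ gives $f(t)\le Ne^{-t}$. Finally, the variational formula for divergence gives
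$$
\frac12\int tf_u(t)\,dt\le\int\Psi(a_u^*)+\log\int_0^1y^{-1/2}dy=\int\Psi(a_u)+\log2.
$$
Averaging over $u$ and using $\log2\le\ell$ proves the bound on ${\rm E}[T]$. ∎
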